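\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Controllability by Output Measurements of Discrete-Time Systems with Full-Rank Control-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard criteria for exact controllability of discrete-time linear systems with multiplicative noise allow the controller to observe the past noise. We ask what remains possible when it observes only a noise-free output $y=Hx$. The noise is scalar, and the input matrix multiplying it has full row rank. For a known initial state, we prove that exact null controllability survives if and only if $H$ is nonzero on some state that a deterministic input can bring to zero. In dimension $n$, a nonlinear law then needs only $n$ steps. When the transformed drift matrix is invertible, we obtain Rank and Gramian criteria, and we characterize exact controllability to random targets by a strictly stronger condition. For an unknown initial state, we give a necessary and sufficient condition when there are at least two sensors or the noise is discrete. With one sensor and Gaussian noise, that condition need not be sufficient.
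\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrollability} describes which transfers of the state can be achieved, and observability describes what the measurements reveal. Both notions go back to Kalman \cite{Kalman}. For deterministic linear systems they separate. If the initial state is known, no measurement is needed for steering. If it is unknown, a deadbeat observer followed by a deadbeat feedback brings every controllable and observable discrete-time system to rest.

With multiplicative noise, the input must react to the noise even when the initial state is known. Peng \cite{Peng} characterized exact controllability of It\^{o} systems through backward equations. Later work treats partial controllability \cite{WangYu}, Hautus tests \cite{Sun} and a Kalman-type classification \cite{LuWang}. In discrete time, null controllability was studied by Riccati schemes in \cite{DG}. Xu and Zhang \cite{XZ} obtained Gramian and Rank criteria under two assumptions: the input matrix multiplying the noise has full row rank, and a transformed drift matrix is invertible. They also showed that exact controllability and exact null controllability are equivalent. Under the same assumptions, Zuo \cite{Zuo} gave criteria on each fixed horizon and a Hautus test. The controllers in these criteria have access to the noise. An output $y=Hx$ does appear in \cite[Section V]{XZ}, but as the quantity to be steered. Zuo also reports a 2025 extension by Wang and Xu to exact reachability under partial information, which we know only through that account.

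Output feedback under multiplicative noise has mainly been studied for stabilization and quadratic costs. Linear compensators are treated in \cite{DK,Gravell}, and \cite{DPRZ} shows that nonlinear laws can do better under multiplicative observation noise. The influence of the input on the available information is the dual effect \cite{BT}. Inputs have been used to carry information \cite{Bismut}, to detect lost packets \cite{ESM}, and to identify the modes of a switched system \cite{BE,EPV}. We borrow this idea of probing. Exact steering adds a difficulty: a probe injects noise into the state, and that noise must itself be seen and removed before the terminal time.

In this paper, the controller sees only the measurements $y=Hx$, so its information depends on its own actions. The noise is scalar and the full-rank assumption of \cite{XZ} is kept. We prove the following results, which to our knowledge are new.
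\begin{itemize}
\item For a known initial state, exact null controllability by measurements holds if and only if it holds with full information and $HU\neq0$. Here $U$ is the explicitly computed space of states that deterministic inputs can bring to zero. Neither observability nor an invertible drift is needed, and $n$ steps suffice.
\item Suppose that the transformed drift is invertible, and let $C,D,R$ be the matrices of \cite{XZ}. The condition becomes $\Rank R=n$ and $HC^jD\neq0$ for some $j<n$. A modified Gramian gives an equivalent test. Exact controllability by measurements holds if and only if $\Rank R=n$ and $HD\neq0$. Thus the two notions are no longer equivalent.
\item Suppose that there are at least two sensors, or that the noise is discrete. A single law brings all initial states to zero if and only if the first condition holds and the state could be reconstructed were the noise known.
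\end{itemize}
For one sensor, an unknown initial state and noise with a density, we prove an obstruction but not a full classification.

Section II states the problem and Section III gives an equivalent system. Sections IV and V treat exact null controllability and exact controllability. Section VI concerns an unknown initial state, and Section VII the limits of one sensor and of affine laws. Examples and conclusions follow.

We write $x'$ for the transpose, $|x|$ for the Euclidean norm, $\im$ for the column space, $e_i$ for the standard basis vectors and $[a,b]=\{a,\ldots,b\}$. A \emph{word} of length $j$ in two matrices is a product of $j$ factors, each equal to one of them. Empty products equal $I$. All $\sigma$-fields are completed, and equalities between random variables hold almost surely (a.s.).

\section{Problem Formulation}

Consider the system
\begin{align}
x(k+1)&=[Ax(k)+Bu(k)]\nonumber\\
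&\quad+w(k)[\bar Ax(k)+\bar Bu(k)],\label{sys}\\
y(k)&=Hx(k),\label{out}
\end{align}
where $x(k)\in\RR^n$, $u(k)\in\RR^m$ and $x(0)$ is deterministic. The matrix $H\in\RR^{l\times n}$ has full row rank, and $l\geq1$ is the number of sensors. The scalars $w(k)$ are independent with common law $\mu$, zero mean and unit variance. Put
\begin{align*}
\cF(k)&=\sigma\{w(0),\ldots,w(k)\},\\
\cY(k)&=\sigma\{y(0),\ldots,y(k)\},
\end{align*}
with $\cF(k)$ trivial for $k<0$. As in \cite{XZ}, we assume throughout that
\begin{equation}
\Rank\bar B=n.\label{rank}
\end{equation}

A \emph{controller} on $[0,N]$ is a sequence of square integrable, $\cF(k-1)$-measurable inputs $u(k)$. Hence $\cY(k)\subset\cF(k-1)$. A \emph{law} is a sequence of Borel maps $\gamma_k$, applied as
\[
u(k)=\gamma_k(y(0),\ldots,y(k)).
\]
It \emph{steers} $x$ to $\xi$ at time $N+1$ if, from $x(0)=x$, it generates square integrable inputs and $x(N+1)=\xi$. For a fixed $x$, a controller is generated by a law exactly when each $u(k)$ is $\cY(k)$-measurable.

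\begin{definition}\label{d1}
System (\ref{sys}) is \emph{exactly null controllable by measurements} if for each $x\in\RR^n$ some law steers $x$ to $0$ at some time $N+1$.
\end{definition}

\begin{definition}\label{d2}
System (\ref{sys}) is \emph{exactly controllable by measurements} if there is $N\geq1$ such that, for each $x\in\RR^n$ and $\xi\in\mathcal S_N$, some law steers $x$ to $\xi$ at time $N+1$. The target set $\mathcal S_N$ is that of \cite{XZ,Zuo} and is recalled in Section III.
\end{definition}

\begin{definition}\label{d3}
System (\ref{sys}) is \emph{uniformly null controllable by measurements} if there are $N$ and one law that steers every $x\in\RR^n$ to $0$ at time $N+1$.
\end{definition}

\begin{remark}
In Definitions \ref{d1} and \ref{d2} the law may depend on $x$, as the controllers of \cite{XZ} do. In Definition \ref{d3} the initial state is unknown. Since $\cY(k)$ depends on the input, the sum of two controllers generated by laws need not be generated by a law. The superposition argument of \cite{XZ} therefore does not apply.
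\end{remark}

\section{Equivalent System}

We start from the change of input in \cite{XZ}. Choose an invertible $M$ with $\bar BM=[I\ \ 0]$, and write $BM=[L\ \ F]$ and $A_0=A-L\bar A$. Set
\begin{equation}
u(k)=M\begin{bmatrix}z(k)-\bar Ax(k)\\ v(k)\end{bmatrix}.\label{input}
\end{equation}
Then $z(k)=\bar Ax(k)+\bar Bu(k)$, the vector $v(k)$ is a linear function of $u(k)$ alone, and
\begin{equation}
x(k+1)=A_0x(k)+Lz(k)+Fv(k)+w(k)z(k).\label{eq}
\end{equation}
If $m=n$, the terms with $v$ are absent and $\im F=0$. Controllers correspond to square integrable, $\cF(k-1)$-measurable pairs $(z(k),v(k))$, and
\begin{equation}
z(k)=E[w(k)x(k+1)|\cF(k-1)].\label{zk}
\end{equation}
The set $\mathcal S_N$ consists of all states $x(N+1)$ of (\ref{eq}) with $v=0$ and arbitrary $x(0)$ and $z$.

If $Hz(k)\neq0$, the next measurement gives the noise:
\begin{equation}
w(k)=\frac{[Hz(k)]'[y(k+1)-HAx(k)-HBu(k)]}{|Hz(k)|^2}.\label{read}
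\end{equation}

The transformed drift $A_0$ is assumed invertible only where this is stated. In that case put
\[
C=A_0^{-1},\qquad \bar C=-CL,\qquad D=-CF,
\]
and let $R=[D\ \ CD\ \ \bar CD\ \ \cdots]$ collect the blocks $PD$, where $P$ runs over the words of length less than $n$ in $C,\bar C$. Define
\begin{equation}
\rho=\min\{j\geq0:HC^jD\neq0\},\label{rho}
\end{equation}
with $\rho=\infty$ if there is no such $j$. A finite $\rho$ is less than $n$ by the Cayley--Hamilton theorem.

For a subspace $W$, let
\[
\Psi(W)=\{x:A_0x\in W+LW+\im F\}.
\]
By choosing preimages on a basis, we find matrices $Z,K$ with
\begin{equation}
Zx\in W,\quad (A_0+LZ+FK)x\in W\label{gain}
\end{equation}
for all $x\in\Psi(W)$. Put $V_0=0$ and $V_{j+1}=\Psi(V_j)$. This sequence increases and is constant for $j\geq n$. The next lemma is the full-information criterion. For invertible $A_0$ it is contained in \cite{XZ,Zuo}.

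\begin{lemma}\label{full}
Some controller takes $x$ to $0$ in $j$ steps if and only if $x\in V_j$. A time-varying linear state feedback does so on all of $V_j$. If $A_0$ is invertible, then $V_n=\im R$.
\end{lemma}

\emph{Proof.} If $x(k+1)\in V_i$, then $z(k)$ and $E[x(k+1)|\cF(k-1)]$ lie in $V_i$, by (\ref{zk}). Hence $x(k)\in V_{i+1}$. Conversely, (\ref{gain}) gives a feedback $z=Zx$, $v=Kx$ that moves $V_{i+1}$ into $V_i$. For invertible $A_0$ we have $V_{i+1}=CV_i+\bar CV_i+\im D$. \hfill$\blacksquare$

We next find the states that can be steered without any information. Write
\[
A(k)=A+w(k)\bar A,\qquad \Phi(j,i)=A(j-1)\cdots A(i).
\]
Let $\cN_j$ be the common kernel of the words of length $j$ in $A,\bar A$. Thus $\cN_0=0$ and $\cN_{j+1}=\{a:Aa,\bar Aa\in\cN_j\}$. These spaces increase strictly until they reach $\cN=\cN_n$. Define
\begin{equation}
U=\Big\{x:A_0^nx\in\sum_{i=0}^{n-1}A_0^i(\im F+L\cN)\Big\},\label{U}
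\end{equation}
which is an $A_0$-invariant subspace. Let $U_j$ be the set of states that some deterministic input sequence takes to $0$ in $j$ steps.

Call a polynomial \emph{multi-affine} if it is affine in each $w(k)$. Products of distinct $w(k)$ are orthonormal. So a multi-affine polynomial that vanishes a.s. vanishes identically. In particular, $\Phi(i+j,i)a=0$ a.s. if and only if $a\in\cN_j$.

\begin{lemma}\label{open}
The sets $U_j$ are increasing subspaces, and $U_j=U$ for $j\geq\dim U$. If $A_0$ is invertible, then $\cN=0$ and $U_j=\sum_{i<j}C^i\im D$.
\end{lemma}

\emph{Proof.} For a deterministic input, write $x(1)=a+w(0)z(0)$, where $a=A_0x+Lz(0)+Fv(0)$. Then
\[
x(j+1)=x^a+w(0)\Phi(j+1,1)z(0),
\]
where $x^a$ is the state reached from $a$ under $u(1),\ldots,u(j)$. It is multi-affine and does not involve $w(0)$. The sum vanishes exactly when both terms do. Hence $U_0=0$ and
\begin{equation}
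U_{j+1}=\{x:A_0x\in U_j+L\cN_j+\im F\}.\label{Uj}
\end{equation}
So the $U_j$ are increasing subspaces. The zero input shows that $\cN_j\subset U_j$.

Let $\nu$ be the first index with $\cN_\nu=\cN$. Then $\dim U_\nu\geq\nu$. For $j\geq\nu$ we have $U_{j+1}=\Theta(U_j)$, where
\[
\Theta(W)=\{x:A_0x\in W+L\cN+\im F\}.
\]
From index $\nu$ on, the sequence therefore increases strictly until it reaches its limit. It does so at an index no larger than the dimension of the limit.

Moreover, $\Theta^j(0)\subset U_{\nu+j}\subset\Theta^{\nu+j}(0)$. The space $\Theta^j(0)$ consists of the $x$ with $A_0^jx\in\sum_{i<j}A_0^i(\im F+L\cN)$, and equals $U$ for $j\geq n$. Thus the limit is $U$.

Finally, $\cN_1\subset\ker A_0$. For invertible $A_0$ this gives $\cN=0$, and (\ref{Uj}) becomes $U_{j+1}=CU_j+\im D$. \hfill$\blacksquare$

\section{Exact Null Controllability}

The obstruction arises at the end of the horizon. A trajectory that is about to reach zero may be forced into $\ker H$, where the measurements say nothing.

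\begin{lemma}\label{blind}
Suppose that a law steers $x$ to $0$ at time $N+1$. If $j\in[0,N]$ and $HU_j=0$, then $\cY(N)=\cY(N-j)$ and $x(N-j)\in U_{j+1}$.
\end{lemma}

\emph{Proof.} Suppose that $\cY(N)=\cY(N-i)$, which holds for $i=0$. Then $x(N-i)$ and $u(N-i),\ldots,u(N)$ are $\cF(N-i-1)$-measurable. They are thus independent of $w(N-i),\ldots,w(N)$. By Fubini's theorem, for almost every realization these inputs, held fixed, take $x(N-i)$ to $0$ a.s. Hence $x(N-i)\in U_{i+1}$.

If $i<j$, this gives $y(N-i)=0$, so $\cY(N)=\cY(N-i-1)$. Induction up to $i=j$ proves the lemma. \hfill$\blacksquare$

The first main result says that this is the only loss caused by the measurements.

\begin{theorem}\label{t1}
Under (\ref{rank}), the following are equivalent:
\begin{itemize}
\item[1.] System (\ref{sys}) is exactly null controllable by measurements.
\item[2.] $V_n=\RR^n$ and $HU\neq0$.
\item[3.] There is a family of laws, jointly Borel in $x(0)$ and the measurements, such that $x(n)=0$ for every $x(0)$ and every real noise sequence. Its inputs satisfy $|u(k)|\leq c\max_{i\leq k}|x(i)|$ for a constant $c$.
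\end{itemize}
If $HU=0$, no law steers a state outside $U$ to $0$. If $A_0$ is invertible, Item 2 is the Rank criterion
\begin{equation}
\Rank R=n,\qquad H[D\ \ CD\ \cdots\ C^{n-1}D]\neq0.\label{crit}
\end{equation}
\end{theorem}

\emph{Proof.} ``Necessity'' ($1\Rightarrow2$). Lemma \ref{full} gives $V_n=\RR^n$. Suppose that $HU=0$ and that a law steers $x$ to $0$ at time $N+1$. Lemma \ref{blind} with $j=N$ gives $x\in U$. Since $U\subset\ker H\neq\RR^n$, Item 1 fails.

``Sufficiency'' ($2\Rightarrow3$). Fix $g\in U$ with $Hg\neq0$, and define
\[
W_0=U+\sum_{i=0}^{n-1}\RR A_0^iLg,\qquad W_{j+1}=\Psi(W_j).
\]
Put $p=n-\dim W_0$ and $r=\dim W_0-\dim U$. The space $W_0$ is $A_0$-invariant, so $W_0\subset W_1$. Hence $W_j$ increases strictly until it becomes constant. Since $W_j\supset V_j$, we obtain $W_p=\RR^n$. The law has three stages.

\emph{Stage 1: from $\RR^n$ to $W_0$ in $p$ steps.} For $k\in[0,p-1]$, take $Z_k,K_k$ from (\ref{gain}) with $W=W_{p-k-1}$. Choose $\alpha$ with $\alpha|Hg|\geq1+\|HZ_k\|$ for all these $k$, and set
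\begin{equation}
z(k)=Z_kx(k)+\alpha|x(k)|g,\qquad v(k)=K_kx(k).\label{probe}
\end{equation}
The term with $\alpha$ changes $x(k+1)$ by a multiple of $Lg+w(k)g$, which lies in $W_0$. So $x(k)\in W_{p-k}$ implies $x(k+1)\in W_{p-k-1}$, and $x(p)\in W_0$. Also $|Hz(k)|\geq|x(k)|$, and $z(k)=0$ if $x(k)=0$.

\emph{Stage 2: from $W_0$ to $U$ in $r$ steps.} The pair $(A_0,Lg)$ induces a controllable single-input pair on $W_0/U$. A deadbeat feedback for it gives a row vector $f$ with
\[
fU=0,\qquad (A_0+Lgf)^rW_0\subset U.
\]
Set $z(k)=(fx(k))g$ and $v(k)=0$. The noise term $w(k)z(k)$ lies in $U$, which is invariant under $A_0+Lgf$. Thus $x(p+r)\in U$.

In both stages, either $z(k)=0$ or $Hz(k)\neq0$. In the first case $x(k+1)$ does not depend on $w(k)$. In the second, (\ref{read}) gives $w(k)$. Starting from $x(0)$, the law therefore computes $x(1),\ldots,x(p+r)$ from the measurements by Borel formulas, and it can apply (\ref{input}).

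\emph{Stage 3: from $U$ to $0$ in $\dim U$ steps.} Choose deterministic inputs as in Lemma \ref{open} for a basis of $U$. Extend this choice linearly to $\RR^n$ and apply the inputs assigned to $x(p+r)$. No further measurement is used. For each starting point in $U$, the terminal state is multi-affine and vanishes a.s., so it vanishes for every noise sequence.

The stages take $p+r+\dim U=n$ steps, and the bound on $u(k)$ follows from the formulas.

($3\Rightarrow1$). The bound gives $|u(k)|\leq c_k|x(0)|\prod_{i<k}(1+|w(i)|)$ for constants $c_k$. So the inputs are square integrable.

Finally, (\ref{crit}) follows from Lemmas \ref{full} and \ref{open}. \hfill$\blacksquare$

\begin{remark}
The bound of $n$ steps is optimal even with full information: if $A_0$ is invertible, $L=0$ and $m=n+1$, then $\dim V_j\leq j$. For $H=I$, the condition $HU\neq0$ follows from $V_n=\RR^n$, because $U\supset U_1=V_1$.
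\end{remark}

\begin{remark}\label{approx}
The obstruction concerns exactness only. Let $V_n=\RR^n$, take any $g$ with $Hg\neq0$, and add $\varepsilon g$ to each $z(k)$ of a controller with $x(n)=0$. By Fubini's theorem, for almost every $\varepsilon$ all the vectors $Hz(k)$ are then a.s. nonzero. By (\ref{read}) the new controller is generated by a law, and $E|x(n)|^2=O(\varepsilon^2)$.
\end{remark}

\section{Exact Controllability}

In this section $A_0$ is invertible. Lemma \ref{blind} shows that a law steering to zero cannot use the noise after time $N-\rho-1$. The next lemma shows that, on long enough horizons, all earlier noise can be made visible by an arbitrarily small change of the input that leaves the terminal state unchanged.

\begin{lemma}\label{dense}
Let $A_0$ be invertible, $\Rank R=n$, $\rho<\infty$ and $N\geq2n-1+\rho$. Put $J=N-\rho-1$. Fix $x(0)$ and a controller $u$ on $[0,N]$ whose values are all $\cF(J)$-measurable. Then $u$ is a mean-square limit of controllers that are generated by laws and give the same $x(N+1)$.
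\end{lemma}

\emph{Proof.} Choose $b$ such that $g=C^\rho Db$ satisfies $Hg\neq0$. For each $k\in[0,J]$ we construct an $\cF(J)$-measurable controller $u^k$ whose trajectory satisfies
\[
x(0)=0,\qquad z(k)=g,\qquad x(N+1)=0.
\]

Let $k<n$. Use the zero input before time $k$, and $z(k)=g$, $v(k)=0$. Then use the feedback of Lemma \ref{full} for $n$ steps, and the zero input afterwards. All nonzero inputs occur by time $2n-1\leq N$. They are measurable with respect to $\cF(2n-2)\subset\cF(J)$.

Let $k\geq n$. The sequence $C^{k-i}\bar Cg$, $i\in[0,k]$, solves (\ref{eq}) with $z=v=0$. Add to it a trajectory that takes $-C^k\bar Cg$ to $0$ in $n$ steps and stays there. The sum goes from $0$ to $x(k)=\bar Cg$. Now $z(k)=g$, $v(k)=0$ gives $x(k+1)=w(k)g$. Afterwards take $z=v=0$, except for $v(k+1+\rho)=w(k)b$. Then
\[
x(k+1+\rho)=w(k)Db,\qquad x(k+2+\rho)=0.
\]
Here $k+1+\rho\leq N$, and all inputs are $\cF(k)$-measurable.

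For $\varepsilon\in\RR^{J+1}$, the controller $u^\varepsilon=u+\sum_k\varepsilon_ku^k$ has the same terminal state as $u$. For each noise realization, $Hz^\varepsilon(k)$ is affine in $\varepsilon$, and the coefficient of $\varepsilon_k$ is $Hg\neq0$. By Fubini's theorem, for almost every $\varepsilon$ we have $Hz^\varepsilon(k)\neq0$ a.s. for all $k\in[0,J]$.

For such $\varepsilon$, induction with (\ref{read}) gives $\cY(k)=\cF(k-1)$ for $k\leq J+1$. Since $u^\varepsilon(k)$ is $\cF(\min\{k-1,J\})$-measurable, it is $\cY(k)$-measurable. Let $\varepsilon$ tend to $0$ through such values. \hfill$\blacksquare$

Put $C(k)=C+w(k)\bar C$ and define the Gramian matrix
\begin{align}
G_N^H&=\sum_{i=0}^NE[\Gamma_iDD'\Gamma_i'],\label{gram}\\
\Gamma_i&=E[C(0)\cdots C(i-1)|\cF(N-\rho-1)].\nonumber
\end{align}
Thus $\Gamma_i$ is obtained by replacing $C(k)$ with $C$ for $k\geq N-\rho$. For $\rho=\infty$ we take $\Gamma_i=C^i$. For $\rho=0$, (\ref{gram}) is the Gramian $G_N$ of \cite{XZ}.

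\begin{theorem}\label{t2}
Assume (\ref{rank}) and that $A_0$ is invertible. System (\ref{sys}) is exactly null controllable by measurements if and only if $G_N^H$ is invertible for some $N$. In that case, for every $N\geq2n-1+\rho$, the matrix $G_N^H$ is invertible and
\begin{equation}
\inf E\sum_{k=0}^N|v(k)|^2=x'(G_N^H)^{-1}x,\label{energy}
\end{equation}
where the infimum is over the laws that steer $x$ to $0$ at time $N+1$.
\end{theorem}

\emph{Proof.} ``Sufficiency.'' We have $\im G_N^H\subset\im R$, and $HG_N^H=0$ if $\rho=\infty$. So invertibility implies (\ref{crit}), and Theorem \ref{t1} applies.

``Necessity.'' Assume (\ref{crit}) and $N\geq n-1+\rho$. The terms with $i<n$ in (\ref{gram}) sum to $RR'$, which is positive definite.

It remains to prove (\ref{energy}). As in \cite{XZ}, equation (\ref{eq}) gives
\[
x(k)=E[C(k)x(k+1)|\cF(k-1)]+Dv(k).
\]
Let $J=N-\rho-1$. If $x(N+1)=0$ and all $v(i)$ are $\cF(J)$-measurable, iteration yields
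\begin{equation}
x(0)=\sum_{i=0}^NE[\Gamma_iDv(i)].\label{rep}
\end{equation}
By Lemma \ref{blind} with $j=\rho$, this applies to every law in (\ref{energy}). Put $v^*(i)=D'\Gamma_i'(G_N^H)^{-1}x$. Then
\[
E\sum_iv^*(i)'v(i)=x'(G_N^H)^{-1}x=E\sum_i|v^*(i)|^2.
\]
The Cauchy--Schwarz inequality gives the lower bound.

For the upper bound, set $x^*(N+1)=0$ and proceed backwards. Suppose that $x^*(k+1)$ is multi-affine in the $w(i)$ with $i\leq\min\{k,J\}$. Write it as $a+w(k)z^*(k)$, with $a$ and $z^*(k)$ free of $w(k)$, and define
\[
x^*(k)=Ca+\bar Cz^*(k)+Dv^*(k).
\]
This is multi-affine in the $w(i)$ with $i\leq\min\{k-1,J\}$. We obtain an $\cF(J)$-measurable solution of (\ref{eq}), and $x^*(0)=x$ by (\ref{rep}). Lemma \ref{dense} approximates its controller by laws that steer $x$ to $0$. \hfill$\blacksquare$

We now turn to random targets, for which even one uninformative final measurement is too many.

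\begin{theorem}\label{t3}
Assume (\ref{rank}) and that $A_0$ is invertible. The following are equivalent:
\begin{itemize}
\item[1.] System (\ref{sys}) is exactly controllable by measurements.
\item[2.] $\Rank R=n$ and $HD\neq0$.
\item[3.] Let $N\geq2n-1$, and let $\xi$ be the state at time $N+1$ produced by any controller from any initial state. Then for every $x$ some law steers $x$ to $\xi$ at time $N+1$.
\end{itemize}
\end{theorem}

\emph{Proof.} ``Necessity'' ($1\Rightarrow2$). Since $0\in\mathcal S_N$, Lemma \ref{full} gives $\Rank R=n$. Suppose that $HD=0$. Fix $\zeta\neq0$ and let
\[
\xi=w(N-1)[L+w(N)I]\zeta .
\]
This target lies in $\mathcal S_N$: start at $0$, and take $z(N)=w(N-1)\zeta$ and $z(k)=0$ for $k<N$.

If a law reaches $\xi$, then (\ref{zk}) gives $z(N)=w(N-1)\zeta$. By (\ref{eq}), $A_0x(N)+Fv(N)=0$. Hence $x(N)=Dv(N)$ and $y(N)=0$. So $u(N)$ is measurable with respect to $\cY(N-1)\subset\cF(N-2)$. The same then holds for $v(N)$, for $x(N)$, and for $z(N)=\bar Ax(N)+\bar Bu(N)$. This contradicts $z(N)=w(N-1)\zeta$.

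``Sufficiency'' ($2\Rightarrow3$). Let a controller take $\tilde x$ to $\xi$. Add a controller that takes $x-\tilde x$ to $0$, and apply Lemma \ref{dense} to the sum. Its measurability hypothesis is automatic, since $\rho=0$ and $J=N-1$.

Item 3 implies Item 1 by the definition of $\mathcal S_N$. \hfill$\blacksquare$

\section{Stochastic Systems with Unknown Initial State}

Here $A_0$ may again be singular. Formula (\ref{read}) finds the noise from the state, while an observer finds the state from the noise. The difficulty is that neither is known at the start.

We call the system \emph{reconstructible with known noise} if, for some $T_0\geq1$, almost surely
\begin{equation}
\bigcap_{i=0}^{T_0-1}\ker H\Phi(i,0)\subset\ker\Phi(T_0,0).\label{rec}
\end{equation}
Let $O$ stack the blocks $HP$, where $P$ runs over the words of length less than $n$ in $A,\bar A$. This is the usual observability matrix for multiplicative noise; compare \cite{LWZD}. Its kernel is the largest subspace of $\ker H$ invariant under $A$ and $\bar A$.

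\begin{lemma}\label{obs}
If $\mu$ has no atoms, the system is reconstructible with known noise if and only if $\ker O\subset\cN$.
\end{lemma}

\emph{Proof.} If (\ref{rec}) holds and $\delta\in\ker O$, then $\Phi(T_0,0)\delta=0$ a.s. Hence $\delta\in\cN$.

Conversely, let $\mathcal K_0=\RR^n$ and
\[
\mathcal K_t=\Phi(tn,0)\bigcap_{i<tn}\ker H\Phi(i,0).
\]
Then $\mathcal K_{t+1}$ is the image under $\Phi(tn+n,tn)$ of
\[
\mathcal K_t\cap\bigcap_{i<n}\ker H\Phi(tn+i,tn).
\]
Fix the noise before time $tn$, and suppose that $0\neq\delta\in\mathcal K_t$. If $\delta\in\ker O$, then $\Phi(tn+n,tn)\delta=0$. Otherwise some $H\Phi(tn+i,tn)\delta$ with $i<n$ is a nonzero polynomial in the noise. It is a.s. nonzero, since $\mu$ has no atoms. In both cases $\dim\mathcal K_{t+1}<\dim\mathcal K_t$ a.s. Thus $\mathcal K_n=0$, which is (\ref{rec}) with $T_0=n^2$. \hfill$\blacksquare$

We say that $\mu$ has \emph{dimension at most $s$} if $\mu(\Sigma)=1$ for a set $\Sigma$ that is a countable union of compact sets of upper box-counting dimension at most $s$. Every law has dimension at most $1$, and a discrete law has dimension at most $0$. We use two standard facts \cite{Falconer}. The set $\Sigma^p\times\RR^q$ has Hausdorff dimension at most $ps+q$, and locally Lipschitz maps do not increase Hausdorff dimension.

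The next lemma bounds, independently of the horizon, how many noise samples can be mistaken under a typical input. Counting dimensions to find good experiments is in the spirit of \cite{Sontag}, and the use of Fubini's theorem follows \cite{BGS}.

\begin{lemma}\label{count}
Let $\mu$ have dimension at most $s<l$, and let $\kappa$ be an integer with $\kappa(l-s)>2n$. Fix $t\geq1$. For Lebesgue almost every deterministic input on $[0,t-1]$, the following hold a.s., simultaneously for all $x(0)$.
\begin{itemize}
\item[(a)] Suppose that $\tilde x(0)\in\RR^n$ and $\tilde w\in\Sigma^t$ produce the same $y(0),\ldots,y(t)$ under this input. Then $\tilde w(k)\neq w(k)$ for fewer than $\kappa$ indices $k$.
\item[(b)] $Hz(k)=0$ for fewer than $\kappa$ indices $k\in[0,t-1]$.
\end{itemize}
\end{lemma}

\emph{Proof.} By (\ref{rank}), $H\bar B$ has rank $l$. Use linear coordinates $(\eta,\theta)\in\RR^l\times\RR^{m-l}$ for the input, with $\eta=H\bar Bu$. Equality of the two outputs at time $k+1$ means
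\begin{align}
[w(k)-\tilde w(k)]\eta(k)&=H[A+\tilde w(k)\bar A]\tilde x(k)\nonumber\\
&\quad-H[A+w(k)\bar A]x(k).\label{same}
\end{align}

Fix $w\in\RR^t$ and $S\subset[0,t-1]$ with $|S|\geq\kappa$. Consider the inputs for which (a) fails with $S$ as the exact set of disagreements. For $k\in S$, equation (\ref{same}) determines $\eta(k)$. Running both systems forwards, we see that the whole input is a function of
\[
x(0),\ \tilde x(0),\ (\tilde w(k))_{k\in S},\ (\eta(k))_{k\notin S},\ (\theta(k))_{k<t}.
\]
This function is smooth on the open set where $\tilde w(k)\neq w(k)$ for all $k\in S$. These inputs therefore form a set of Hausdorff dimension at most
\[
2n+s|S|+mt-l|S|<mt,
\]
which is Lebesgue null.

Similarly, $Hz(k)=0$ means $\eta(k)=-H\bar Ax(k)$. The inputs for which this holds on $S$, for some $x(0)$, form a set of dimension at most $n+mt-l|S|<mt$.

There are finitely many sets $S$. So for each $w$, the inputs violating (a) or (b) form a null set. The set of violating pairs $(u,w)$ is a finite union of projections of $\sigma$-compact sets, and hence is Borel. Fubini's theorem gives the claim. \hfill$\blacksquare$

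\begin{theorem}\label{t4}
Assume (\ref{rank}) and that $\mu$ has dimension at most $s<l$. This covers every $\mu$ if $l\geq2$, and every discrete $\mu$ if $l=1$. System (\ref{sys}) is uniformly null controllable by measurements if and only if $V_n=\RR^n$, $HU\neq0$, and it is reconstructible with known noise.

In particular, if $l\geq2$, $\mu$ has no atoms and $A_0$ is invertible, the criterion is
\[
\Rank R=\Rank O=n,\quad H[D\ \ CD\ \cdots\ C^{n-1}D]\neq0.
\]
\end{theorem}

\emph{Proof.} ``Necessity.'' The first two conditions follow from Theorem \ref{t1}. Let one law steer every $x$ to $0$ at time $N+1$. By Fubini's theorem, for almost every noise sequence $w$, the set $X_w$ of initial states with $x(N+1)=0$ has full Lebesgue measure.

Fix such a $w$ and $\delta\in\bigcap_{i\leq N}\ker H\Phi(i,0)$. Choose $x$ with both $x$ and $x+\delta$ in $X_w$. By induction, the two closed-loop trajectories have the same outputs and inputs on $[0,N]$, and their states differ by $\Phi(k,0)\delta$. Hence $\Phi(N+1,0)\delta=0$. This is (\ref{rec}) with $T_0=N+1$.

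``Sufficiency.'' Put $T=\kappa^2T_0$. Fix a deterministic input on $[0,T-1]$ all of whose initial segments satisfy Lemma \ref{count}. For $t\leq T$, let $\mathcal X_t$ be the set of states $\tilde x(t)$ obtained under this input from pairs $(\tilde x(0),\tilde w)\in\RR^n\times\Sigma^t$ that reproduce $y(0),\ldots,y(t)$. Almost surely $x(t)\in\mathcal X_t$.

We claim that a.s. $\mathcal X_t=\{x(t)\}$ for some $t\leq T$. Divide $[0,T-1]$ into $\kappa$ consecutive blocks, each made of $\kappa$ windows of length $T_0$. Almost surely, the shifted form of (\ref{rec}) holds on every window. By (b), some block contains no $k$ with $Hz(k)=0$. Let $t-1$ be its last index.

Take any pair that reproduces $y(0),\ldots,y(t)$, and put $\delta(k)=\tilde x(k)-x(k)$. By (a), we have $\tilde w=w$ on some window $[b,b+T_0-1]$ of this block. For $0\leq i\leq T_0$,
\[
\delta(b+i)=\Phi(b+i,b)\delta(b),\qquad H\delta(b+i)=0.
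\]
So (\ref{rec}) gives $\delta(b+T_0)=0$. If $k$ is in the block and $\delta(k)=0$, then (\ref{same}) reduces to
\[
[w(k)-\tilde w(k)]Hz(k)=0.
\]
Hence $\tilde w(k)=w(k)$ and $\delta(k+1)=0$. It follows that $\delta(t)=0$, which proves the claim.

The law applies the fixed input until the first time $t\leq T$ at which $\mathcal X_t$ is a single point. From that point it runs the law in Item 3 of Theorem \ref{t1}, and then it applies the zero input. If there is no such time, it applies the zero input from time $T$. The law of Theorem \ref{t1} works for every noise sequence, so it may be started at a random time. Thus $x(T+n)=0$ a.s. Also $|u(k)|\leq c(1+\max_{i\leq k}|x(i)|)$ a.s. for a constant $c$, which gives square integrability as before.

To see that the law is Borel, consider the set of all tuples $(y(0),\ldots,y(t),\tilde x(t))$. It is a continuous image of $\RR^n\times\Sigma^t$, and so is $\sigma$-compact. Hence the measurement sequences for which $\mathcal X_t$ meets a given closed set form a $\sigma$-compact set. So do those for which $\mathcal X_t$ has at least two points. The set on which $\mathcal X_t$ is a single point is therefore Borel, and that point is a Borel function on it.

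The last statement follows from (\ref{crit}) and Lemma \ref{obs}, since $\cN=0$ for invertible $A_0$. \hfill$\blacksquare$

\section{Stochastic Systems with One Sensor or Affine Laws}

We show that Theorem \ref{t4} needs both the inequality $s<l$ and nonlinear laws. Let $\Pi$ be the orthogonal projector onto $\ker H$, and let $\lambda$ be the smallest eigenvalue of
\[
A\Pi A'+\bar A\Pi\bar A'.
\]
Then $\lambda>0$ exactly when $A\ker H+\bar A\ker H=\RR^n$. Item 2 below is a linear least-squares bound of the kind that underlies \cite{DK}.

\begin{theorem}\label{t5}
Suppose that $\lambda>0$.
\begin{itemize}
\item[1.] If $l=1$, $A$ is invertible and $\mu$ has a density, then (\ref{sys}) is not uniformly null controllable by measurements.
\item[2.] Let $x(0)$ be standard Gaussian and independent of the noise. If every $\gamma_k$ is affine, then $E|x(k)|^2\geq n\lambda^k$ for all $k$. In particular, no affine law satisfies Definition \ref{d3}.
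\end{itemize}
\end{theorem}

\emph{Proof.} In both parts take $x(0)$ standard Gaussian and independent of the noise. A law satisfying Definition \ref{d3} would give $x(N+1)=0$ a.s.

1) Let the columns of $Q$ be a basis of $\ker H$, and let $Hg=1$. Write $x=yg+Qe$ with $e\in\RR^{n-1}$. For fixed $y$ and $u$, the next state is a polynomial function of $(e,w)\in\RR^n$, with Jacobian determinant
\[
\det[(A+w\bar A)Q\quad \bar A(yg+Qe)+\bar Bu].
\]
At $w=0$ this is affine in $e$, with linear part $\det[AQ\ \ \bar AQe]$. The columns of $AQ$ span a hyperplane, which does not contain $\im\bar AQ$ because $\lambda>0$. So the determinant is a nonzero polynomial, whatever $y$ and $u$ are. The map is thus a local diffeomorphism off a null set, and preimages of null sets are null.

Suppose that $(y(0),\ldots,y(k-1),x(k))$ has a density, as it does for $k=0$. Then so does $(y(0),\ldots,y(k),e(k),w(k))$. Fixing the measurements fixes $u(k)$. By the preceding paragraph and Fubini's theorem, $(y(0),\ldots,y(k),x(k+1))$ has a density. Hence $x(k)\neq0$ a.s. for every $k$ and every law.

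2) Let $\mathcal M_k$ be the linear span in $L^2$ of the constants and the components of $y(0),\ldots,y(k)$. Let $d$ denote the $L^2$ distance. We prove that
\begin{equation}
d(f'x(k),\mathcal M_{k-1})^2\geq\lambda^k|f|^2,\qquad f\in\RR^n.\label{ls}
\end{equation}
For $k=0$, the space $\mathcal M_{-1}$ consists of the constants and equality holds. Given (\ref{ls}), we have
\begin{align*}
d(f'x(k),\mathcal M_k)^2&=\min_h d((f-H'h)'x(k),\mathcal M_{k-1})^2\\
&\geq\lambda^k|\Pi f|^2.
\end{align*}
The components of $u(k)$ lie in $\mathcal M_k$. So for $\phi\in\mathcal M_k$,
\begin{align*}
&E[f'x(k+1)-\phi]^2\\
&\quad=E[f'Ax(k)+f'Bu(k)-\phi]^2\\
&\qquad+E[f'\bar Ax(k)+f'\bar Bu(k)]^2\\
&\quad\geq\lambda^k(|\Pi A'f|^2+|\Pi\bar A'f|^2)\geq\lambda^{k+1}|f|^2.
\end{align*}
This proves (\ref{ls}). Summing over $f=e_1,\ldots,e_n$ gives the bound. \hfill$\blacksquare$

\begin{remark}
If $l\leq n/2$, then $2\dim\ker H\geq n$, so $\lambda>0$ for almost every pair $(A,\bar A)$. Affine laws thus typically need more than $n/2$ sensors, whereas Theorem \ref{t4} applies with two sensors in every dimension $n\geq2$.
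\end{remark}

\section{Numerical Examples}

In all three examples $\bar B=[I\ \ 0]$ and $M=I$.

\begin{example}
Let $n=2$, $m=3$, $\bar A=I$ and
\[
A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&1\\1&0&0\end{bmatrix}.
\]
Then $C=I$, $D=-e_1$ and $\bar CD=e_2$. So $\Rank R=2$, and the system is exactly controllable with full information. Here $U=\RR e_1$.

For $H=[0\ \ 1]$, we have $HA(k)=[1\ \ 1+w(k)]$, so the system is observable along every noise sequence. However, $HU=0$. By Theorem \ref{t1}, no law steers the known state $e_2$ to zero. Controllability and observability together are therefore not enough.

For $H=[1\ \ 0]$, we have $\Rank O=1$ and $HD=-1$. The system is unobservable, yet exactly controllable by measurements by Theorem \ref{t3}. The state $x(0)=[a\ \ b]'$ is steered to zero by
\[
u(0)=-[a+b\ \ \ b\ \ \ 0]',\qquad u(1)=-y(1)[1\ \ 0\ \ 1]'.
\]
\end{example}

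\begin{example}\label{ex2}
Let $n=4$, $m=5$, and let $P$ be the cyclic shift, $Pe_i=e_{i+1}$ with indices modulo $4$. Take
\[
A=2P,\quad \bar A=2P^{-1},\quad B=[0\ \ e_1],\quad H=[I_2\ \ 0].
\]
Then $C=P^{-1}/2$, $D=-e_4/2$, $\Rank R=\Rank O=4$ and $\rho=2$. The system is exactly null controllable by measurements, but not exactly controllable by measurements.

For Gaussian noise, Theorem \ref{t4} gives one law that brings every initial state to zero in a fixed number of steps. On the other hand, $A\Pi A'+\bar A\Pi\bar A'=4I$. From a standard Gaussian initial state, every affine law gives $E|x(k)|^2\geq4^{k+1}$.
\end{example}

\begin{example}
Take the system of Example \ref{ex2} with the single sensor $H=e_1'$. Then $\rho=3$, $\Rank O=4$ and $\lambda=4$. For Gaussian noise, the three conditions of Theorem \ref{t4} hold, but Theorem \ref{t5} excludes uniform null controllability.

Now let $w(k)=\pm1$ with equal probabilities. If $w(0)\neq w(1)$, then $\Phi(2,0)=4(P^2-P^{-2})=0$. If $w(0)=w(1)=\sigma$, every vector $a=\Phi(1,0)\delta$ satisfies $a_3=\sigma a_1$ and $a_4=\sigma a_2$. Also
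\[
H\Phi(1,0)\delta=a_1,\qquad H\Phi(2,0)\delta=4\sigma a_2.
\]
Hence (\ref{rec}) holds with $T_0=3$, and Theorem \ref{t4} gives uniform null controllability. Unlike the criteria of \cite{XZ}, this property depends on more than the mean and variance of the noise.
\end{example}

\section{Conclusions}

For scalar multiplicative noise and $\Rank\bar B=n$, we characterized exact null controllability by measurements from a known initial state. The only condition beyond full-information null controllability is that the sensors see some state that can be brought to zero in open loop. For invertible $A_0$, we obtained Rank and Gramian criteria and showed that exact controllability requires the stronger condition $HD\neq0$. For an unknown initial state, we gave a necessary and sufficient condition whenever the number of sensors exceeds the dimension of the noise law. The remaining one-sensor case is only partly settled by Theorem \ref{t5}. Noisy measurements and rank-deficient $\bar B$ are not covered.

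\begin{thebibliography}{99}

\bibitem{Kalman} R. E. Kalman, ``On the general theory of control systems,'' in \emph{Proc. First IFAC Congress}, Moscow, 1960.

\bibitem{Peng} S. Peng, ``Backward stochastic differential equation and exact controllability of stochastic control systems,'' \emph{Progress in Natural Science}, vol. 4, pp. 274--284, 1994.

\bibitem{WangYu} Y. Wang and Z. Yu, ``On the partial controllability of SDEs and the exact controllability of FBSDEs,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 26, art. 68, 2020.

\bibitem{Sun} J. Sun, ``Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems,'' arXiv:2605.28242, 2026.

\bibitem{LuWang} Q. L\"u and Y. Wang, ``A unified Kalman-type classification of controllability for linear stochastic systems,'' arXiv:2610.14975, 2026.

\bibitem{DG} T. Diallo and D. Goreac, ``Controllability metrics on networks with linear decision process-type interactions and multiplicative noise,'' arXiv:1510.03157, 2015.

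\bibitem{XZ} J. Xu and H. Zhang, ``Exact controllability of discrete-time stochastic system with multiplicative noise,'' arXiv:2312.17577, 2023.

\bibitem{Zuo} X. Zuo, ``Hautus criteria for exact controllability and stabilizability of discrete-time backward-structured stochastic linear systems,'' arXiv:2608.21933, 2026.

\bibitem{DK} W. L. De Koning, ``Compensatability and optimal compensation of systems with white parameters,'' \emph{IEEE Trans. Autom. Control}, vol. 37, pp. 579--588, 1992.

\bibitem{Gravell} B. Gravell, M. Gargiani, J. Lygeros, and T. H. Summers, ``Policy iteration for multiplicative noise output feedback control,'' arXiv:2203.17165, 2022.

\bibitem{DPRZ} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' arXiv:1612.03239, 2016.

\bibitem{BT} Y. Bar-Shalom and E. Tse, ``Dual effect, certainty equivalence, and separation in stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol. 19, pp. 494--500, 1974.

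\bibitem{Bismut} J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' \emph{IEEE Trans. Autom. Control}, vol. 18, pp. 518--522, 1973.

\bibitem{ESM} M. Epstein, L. Shi, and R. M. Murray, ``Estimation schemes for networked control systems using UDP-like communication,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.

\bibitem{BE} M. Babaali and M. Egerstedt, ``Observability of switched linear systems,'' in \emph{Hybrid Systems: Computation and Control}. Springer, 2004.

\bibitem{EPV} E. Elhamifar, M. Petreczky, and R. Vidal, ``Rank tests for the observability of discrete-time jump linear systems with inputs,'' in \emph{Proc. American Control Conf.}, 2009.

\bibitem{LWZD} Z.-Y. Li, Y. Wang, B. Zhou, and G.-R. Duan, ``Detectability and observability of discrete-time stochastic systems and their applications,'' \emph{Automatica}, vol. 45, pp. 1340--1346, 2009.

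\bibitem{Falconer} K. Falconer, \emph{Fractal Geometry: Mathematical Foundations and Applications}, 3rd ed. Wiley, 2014.

\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, pp. 553--583, 2002.

\bibitem{BGS} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, ``A probabilistic Takens theorem,'' arXiv:1811.05959, 2018.

\end{thebibliography}

\end{document}
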